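\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathsf{U}}
\newcommand{\cT}{\mathsf{T}}
\newcommand{\qed}{\hfill$\square$}
\title{The Price of Dropping Positional Encodings:\\
A Cube-Root Depth Law for Spectral Graph Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention built from the Laplacian spectrum has been proposed as a replacement for positional encodings in Graph Transformers. A central argument for it is that the spectrum determines shortest-path distances, but that argument puts no limit on numerical precision. We determine what distances cost when the spectrum is known to inverse-polynomial accuracy. On graphs with $m$ edges, approximating the distances from a marked node within a factor $1+\delta$ takes depth $(m/\delta^2)^{1/3}$, up to one logarithmic factor in each direction, throughout the range $1/m\le\delta\le\sqrt m$. The lower bound is unconditional. It holds on regular graphs of constant degree, with unlimited width, arbitrary spectral filters and arbitrary feature attention. The upper bound is attained by an explicit network of constant width whose only filter is the Laplacian pseudoinverse. For \textsc{Eigenformer} layers with polynomial Lipschitz constants, the same law holds in exact arithmetic, up to logarithmic factors. Spectral attention therefore lowers the depth of constant-factor distance estimation from $m$ to about $m^{1/3}$, and no further.
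\end{abstract}

\section{Introduction}

A Transformer sees a graph only through the structural information supplied to it. One option is to compute shortest-path distances (SPD) in advance and pass them in as a positional encoding (PE) \citep{ying}. Another is to let the network extract what it needs from the Laplacian spectrum. Garg \citep{garg} argues that the second option can make PEs unnecessary. His \textsc{Eigenformer} obtains its attention scores by applying a learned filter to the Laplacian and a learned scalar function to each entry of the result. He shows that, on graphs of a given size, these scores can approximate any function of SPD.

Later theory supports this view. Zhang, Zhao and Maron \citep{epnn} place the spectral invariant architectures inside one model, the Eigenspace Projection GNN, and prove that it is at least as expressive as networks with SPD encodings. In the resulting hierarchy, distances add nothing to the spectrum.

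Such results recover a distance by finding the first power of a matrix with a nonzero entry in a given place. That entry can be exponentially small. They leave open what a network can do with $O(\log m)$ accurate bits, or with weights of polynomial size. A deep network has other options than reading one small entry. It can alternate global filters with nonlinear maps, and it may settle for an approximation. Since each layer connects all pairs of nodes, one might expect polylogarithmic depth to be enough.

\textbf{Main contributions:} We determine the required depth. Throughout the paper,
\[
\Lambda=(m/\delta^2)^{1/3}.
\]
\begin{itemize}
\item We construct a network of depth $O(\Lambda\log m)$ that approximates the distances from a source to \emph{all} nodes within a factor $1+\delta$. For constant $\delta$, a network without spectral information needs depth $\Omega(m)$.
\item We prove that every spectral invariant network in the model of \citep{epnn} needs depth $\Omega(\Lambda/\log(m/\varepsilon))$ when the eigendecomposition has precision $\varepsilon$. At polynomial precision, exact distances need almost linear depth.
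\item We prove the same bound, with one more logarithm, for \textsc{Eigenformer} layers with polynomial Lipschitz constants in exact arithmetic.
\item We show that without a marked source, depth does not help at all. At polynomial precision, the best approximation of SPD by a pairwise score has factor $\sqrt m$ up to logarithms, and effective resistance already attains it.
\end{itemize}

\section{Theoretical Motivations}

We first fix notation and the notion of precision, and then explain informally where the exponent comes from.

\subsection{Spectral filters at finite precision}

Graphs are simple and connected, with $n$ nodes and at most $m$ edges, where $m\ge3$. We write $A$ and $D$ for the adjacency and degree matrices, $L=D-A$, and $\cL=D^{-1/2}LD^{-1/2}$. The volume $\vol(S)$ of a node set is the sum of its degrees. The letters $c,C,c_0,C_0,\dots$ denote positive absolute constants.

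If a symmetric matrix $X$ has eigenprojections $P_\lambda$, a \emph{filter} $f:\mathbb R\to\mathbb R$ gives the matrix $f(X)=\sum_\lambda f(\lambda)P_\lambda$. If $Xx=\lambda x$ and $Yy=\mu y$, then $x^T(f(X)-f(Y))y=(f(\lambda)-f(\mu))x^Ty$. Summing squares over two eigenbases shows that a $K$-Lipschitz filter satisfies
\begin{equation}\label{eq:lip}
\|f(X)-f(Y)\|_F\le K\|X-Y\|_F\le K\sqrt n\,\|X-Y\|.
\end{equation}

A backward stable eigensolver returns the spectral data of a matrix close to its input. Accordingly, a network works \emph{at precision $\varepsilon$} if it is correct whenever it receives the eigendecomposition of a real symmetric matrix $\tL$ with $\|\tL-\cL\|\le\varepsilon$. Exact arithmetic is the case $\varepsilon=0$.

\subsection{Long wires of small resistance}\label{sec:intuition}

A bundle of $\ell$ parallel paths of length $\ell$ has resistance $1$ and uses $\ell^2$ edges. To an electric current it looks like one edge, although it is long. Take two paths of length $d$ and join corresponding nodes by such bundles. A potential difference between the two paths then dies out within a few steps. Yet the distance from a source on one path to a target at the far end is $d$ or $d+\ell$, depending on which path contains the target.

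This suggests that a network has to follow the source's path for about $d$ layers. Setting $\ell=\delta d$ and $m=d\ell^2$ gives $d=\Lambda$. The argument only concerns frequency zero, however. A periodic ladder transmits waves at other frequencies, and a learned filter can select them. The main work in the lower bound is to block every frequency on a graph of the same order of size.

\section{Model Architecture}

We define a broad class of networks for the lower bound and a narrow class modeled on \textsc{Eigenformer}. We then state the results and describe the network that attains the upper bound.

\subsection{Networks over the Laplacian spectrum}

The initial state $h^0_u$ consists of the degree of $u$ and a bit that marks the source $s$. Let $\widetilde P_\lambda$ be the eigenprojections of $\tL$. A \emph{spectral network} of depth $T$ computes
\begin{align}
e_{uv}&=\Big(\one[u=v],\ A[u,v],\ \big(\lambda,\widetilde P_\lambda[u,v]\big)_{\lambda\in\operatorname{spec}\tL}\Big),\\
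h^{l+1}_u&=\Gamma_l\Big(h^l_u,\ \{\!\{(h^l_v,e_{uv}):v\in V\}\!\}\Big),\qquad 0\le l<T.\label{eq:general}
\end{align}
The maps $\Gamma_l$ are arbitrary and the states may have any dimension. This is the model of \citep{epnn}. It includes message passing, global pooling, dot-product attention and arbitrary filters, even filters that depend on the whole spectrum. After one layer that stores $e_{uu}$, it also includes the resistance and random-walk encodings \citep{rd,grit} computed from $\tL$.

A \emph{spectrum-aware attention (SAA) network} is the special case
\begin{equation}\label{eq:saa}
\alpha^{lj}[u,v]=\operatorname{softmax}_{v}\ \phi_1^{lj}\big(\phi_2^{lj}(\tL)[u,v]\big),\qquad
h_u^{l+1}=\Gamma_l\Big(h_u^l,\ \big(\textstyle\sum_v\alpha^{lj}[u,v]\,h_v^l\big)_j\Big),
\end{equation}
where $j$ ranges over any number of heads. This is the layer of \citep{garg} without its optional feature attention and without edge features, with all node-wise operations collected in $\Gamma_l$. We call it \emph{$K$-Lipschitz} if all $\phi_1^{lj}$, $\phi_2^{lj}$ and $\Gamma_l$ are $K$-Lipschitz in the maximum norm.

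A network \emph{$(1+\delta)$-approximates distances} on a graph if, for every source $s$ and node $v$, a designated coordinate of $h_v^T$ lies in $[\dist(s,v),(1+\delta)\dist(s,v)]$.

\textbf{Note:} Networks may depend on $m$ and $\delta$. We assume $1/m\le\delta\le\sqrt m$, so that $1\le\Lambda\le m$.

\begin{proposition}\label{prop:upper}
There is a spectral network of depth $O(\Lambda\log m)$ that $(1+\delta)$-approximates distances on all graphs with at most $m$ edges, at precision $m^{-C}$. It can be chosen in either of two forms:
\begin{enumerate}
\item a network of constant width that uses node-wise maps, sums of messages over neighbors, global sums and one fixed filter;
\item an $m^{C}$-Lipschitz SAA network of width at most $m^C$.
\end{enumerate}
\end{proposition}

\emph{Proof outline:} We give a convex energy whose minimizer is close to $\dist(s,\cdot)$ at every node and whose condition number relative to $L$ is at most $8\Lambda^2$. Accelerated gradient descent minimizes it in $O(\Lambda\log m)$ steps. Breadth-first search handles the nodes near $s$. The full proof is in Appendix \ref{app:upper}.

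The next result shows that no choice of filters or attention does substantially better.

\begin{proposition}\label{prop:lower}
Let $0<\varepsilon\le1$ and $1\le T\le c\Lambda/\log(m/\varepsilon)$. There is a $102$-regular graph with at most $m$ edges on which no spectral network of depth $T$ can $(1+\delta)$-approximate distances at precision $\varepsilon$. This remains true if a target is also marked and only its distance is requested.
\end{proposition}

\emph{Proof outline:} We build a ladder with three types of rung. On signals that are odd under the exchange of the two rails, every frequency is blocked by at least one type. A perturbation of size $\varepsilon$ then makes all filters exactly local on odd signals. See Appendices \ref{app:ladder} and \ref{app:lower}.

The graph is chosen before the network, so the network may be tailored to it. Since the graph is regular, using the spectrum of $A$, $L$ or $D^{-1}A$ in place of $\cL$ changes nothing. We can also remove the perturbation and bound the Lipschitz constants instead.

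\begin{proposition}\label{prop:exact}
Let $\varepsilon=0$, $K\ge2$ and $T\ge1$. For each of the following classes there is a $102$-regular graph with at most $m$ edges on which no network of the class $(1+\delta)$-approximates distances:
\begin{enumerate}
\item $K$-Lipschitz SAA networks of depth $T\le c\Lambda/(\log m\cdot\log(Km))$;
\item spectral networks of depth $T\le c\sqrt{\Lambda/\log(Km)}$ that read the spectrum only through the entries of $K$-Lipschitz filters, and whose layers are $K$-Lipschitz in the maximum norm as functions of these entries and of the states.
\end{enumerate}
\end{proposition}

\emph{Proof outline:} For (1), we place barriers at all dyadic scales, so that the odd part of each attention matrix decays exponentially. Part (2) follows from the construction for Proposition \ref{prop:lower} and \eqref{eq:lip}. See Appendix \ref{app:exact}.

Finally, we ask whether an attention score can play the role of an SPD encoding. Here no node is marked. A \emph{pair score} is any function of $(h_u^T,h_v^T,e_{uv})$. It has \emph{distortion} at most $Q\ge1$ if it lies in $[\dist(u,v),Q\dist(u,v)]$ for all $u\ne v$ in all graphs with at most $m$ edges.

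\begin{proposition}\label{prop:pairs}
At precision $0<\varepsilon\le1$, every pair score of a spectral network of any depth has distortion at least $c\sqrt m/\log^{3/2}(m/\varepsilon)$. At precision $m^{-C}$, distortion $2\sqrt m$ is attained at depth one.
\end{proposition}

\emph{Proof outline:} The lower bound uses a short ladder with very long rungs, and the upper bound uses effective resistance. See Appendix \ref{app:pairs}.

\subsection{A network of nearly optimal depth}\label{sec:network}

Set
\begin{equation}\label{eq:params}
\kappa=\frac1{8\Lambda^2},\qquad \tau=\sqrt\kappa,\qquad \beta=\frac{\delta}{8m},\qquad R=\lceil\Lambda(1+\ln 2m)\rceil .
\end{equation}
Define a load $b$, an edge energy $\psi$ with $\psi(0)=0$, and a filter $f_0$ by
\begin{gather*}
b_v=\beta\big(\deg v-\vol(V)\,\one[v=s]\big),\qquad f_0(\lambda)=1/\max\{\lambda,\,1/(2m^2)\},\\
\psi'(t)=\kappa t+(1-\kappa)\big(\operatorname{ReLU}(t-1)-\operatorname{ReLU}(-t-1)\big).
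\end{gather*}
The network first runs $R$ steps of breadth-first search from $s$. It then sets $x=z=0\in\mathbb R^V$ and repeats the following block $O(\Lambda\log m)$ times, with shared weights:
\begin{align}
y&=(x+\tau z)/(1+\tau),\label{eq:it1}\\
\varrho_v&=\textstyle\sum_{u\sim v}\psi'(y_v-y_u)-b_v,\\
\hat g&=D^{-1/2}f_0(\tL)D^{-1/2}\varrho,\qquad g=\hat g-\hat g_s\one,\\
x^+&=y-g,\qquad z^+=(1-\tau)z+\tau y-g/\tau.\label{eq:it4}
\end{align}
A node reached by the search outputs its exact distance. Every other node $v$ outputs $x_v+\delta R/2$.

\section{Discussion of Results}

\begin{table}[h]
\centering
\caption{Depth needed to $(1+\delta)$-approximate distances on graphs with at most $m$ edges. Here $\Lambda=(m/\delta^2)^{1/3}$, and $C$ is any sufficiently large constant.}
\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
Model & Lower bound & Upper bound\\
\midrule
Adjacency and global attention, no spectrum & $\Omega(m/(1+\delta))$ & $O(m/(1+\delta))$\\
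Spectral networks at precision $m^{-C}$ & $\Omega(\Lambda/\log m)$ & $O(\Lambda\log m)$\\
$m^C$-Lipschitz SAA networks, exact arithmetic & $\Omega(\Lambda/\log^2m)$ & $O(\Lambda\log m)$\\
SPD supplied as a relative PE & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Baselines:} The first row of Table \ref{tab} is \eqref{eq:general} with the spectral data removed from $e_{uv}$. On an $m$-cycle, induction shows that all nodes at distance more than $T$ from $s$ have the same state after $T$ layers. Hence $(1+\delta)(T+1)\ge\lfloor m/2\rfloor$. Conversely, one can search for $\lceil m/(1+\delta)\rceil$ steps and output $m$ at the remaining nodes. In the last row, each node simply reads its distance to the marked node.

\textbf{The role of high frequencies:} The first form in Proposition \ref{prop:upper} uses only the pseudoinverse filter. For this task, learning arbitrary functions of the entire spectrum improves the worst-case depth by at most a factor $O(\log^2m)$.

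\textbf{Limitations:} The results concern worst-case expressivity and say nothing about training. The constants in the ladder are large, and logarithmic gaps remain. With feature attention in exact arithmetic, our lower bound is only about $\sqrt\Lambda$. The lower bounds do not cover node identifiers, eigenvector encodings that depend on a choice of signs or bases, or higher-order networks that multiply matrices of pair states.

\section{Related Work}

\textbf{Spectral information in Graph Transformers:} Garg \citep{garg} and Ma et al.\ \citep{grit} express SPD through spectral and random-walk data. The distinguishing power of such data in exact arithmetic is studied in \citep{epnn,black,gai}. Flora et al.\ \citep{flora} show that these comparisons change when encodings are truncated, whereas our lower bounds allow the whole spectrum. Bechler-Speicher et al.\ \citep{token} prove conditional logarithmic depth separations between graph tokenizations, and show that spectral tokens are ill-conditioned for edge prediction. Bianchi \citep{bianchi} bounds the number of real poles that a rational filter needs to transport a signal over an exact distance. Depth bounds for networks with node identifiers appear in \citep{loukas,sanford}. Those bounds depend on the width, and ours do not.

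\textbf{Distances by optimization:} The heat method \citep{crane} estimates geodesic distance with a few linear solves. Variational approximations of distance are developed in \citep{belyaev,generau,edelstein}, and our energy is a penalized graph version of the elastic--plastic torsion problem used in the last two. We prove its pointwise error bound by Stampacchia's truncation method \citep{stampacchia}, and the bound requires no geometric assumption. Lee, Rao and Srivastava \citep{lrs} combined acceleration \citep{nesterov} with electrical flows to approximate maximum flow. Christiano et al.\ \citep{christiano} obtained about $m^{1/3}$ iterations for that problem using reweighted Laplacians. General parallel algorithms approximate distances in polylogarithmic depth \citep{asz,li}. They use identifiers and build auxiliary graphs, which \eqref{eq:general} does not allow.

\textbf{Localization:} Splitting signals into even and odd parts is standard for two-fold covers \citep{bilu}. Exponential decay outside the pass band of a periodic chain is classical. Cutting a block tridiagonal matrix along almost invariant subspaces is an idea from work on almost commuting matrices; see Hastings \citep{hastings}. Our ladder makes the error of such a cut exponentially small while keeping the two rails far apart.

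We know of no earlier matching polynomial bounds on the depth that spectral networks need for distances.

\section{Conclusion}

We asked how much depth a Graph Transformer must spend to recover distances from the spectrum. At polynomial precision the answer is $(m/\delta^2)^{1/3}$, up to logarithmic factors. Spectral attention is thus polynomially better than message passing for constant-factor approximation, and at most logarithmically better for exact distances. An SPD encoding, although redundant in the exact expressivity hierarchy, saves polynomially many layers.

\appendix
\section{Proofs}

\subsection{Proposition \ref{prop:upper}}\label{app:upper}

On the space $\mathcal X=\{x\in\mathbb R^V:x_s=0\}$, with norm $\|x\|_L^2=x^TLx$, consider
\[
J(x)=\sum_{\text{edges }uv}\psi(x_u-x_v)-b^Tx .
\]
The function $\psi'$ is odd and has slopes in $[\kappa,1]$. Thus $J$ is $\kappa$-strongly convex and $1$-smooth in this norm. Its minimizer $x^*$ satisfies
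\begin{equation}\label{eq:EL}
\sum_{u\sim v}\psi'(x^*_v-x^*_u)=b_v
\end{equation}
at every $v\ne s$. The equation also holds at $s$, because both sides sum to zero over $V$.

\begin{lemma}\label{lem:torsion}
On every edge, $|x^*_u-x^*_v|\le1+2\beta m$. With $r=\kappa/(4\beta)$, every node satisfies
\[
\dist(s,v)-r(1+\ln2m)\ \le\ x_v^*\ \le\ (1+2\beta m)\dist(s,v).
\]
\end{lemma}

\emph{Proof:} Let $uv$ be an edge with $x_u^*>x_v^*$. Sum \eqref{eq:EL} over $S=\{w:x_w^*\ge x_u^*\}$. Edges inside $S$ cancel, each edge leaving $S$ contributes a positive amount, and the right side is at most $2\beta m$. Hence $\psi'(x_u^*-x_v^*)\le2\beta m$. Since $\psi'(t)\ge t-1$ for $t\ge0$, the edge bound follows. Summing along a shortest path gives the upper bound on $x_v^*$.

For the lower bound, let $\omega_v=\dist(s,v)-x_v^*$. For real $k\ge0$ put
\[
\varphi_v=\max\{\omega_v-k,0\},\qquad I(k)=\sum_v\varphi_v\deg v .
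\]
As $\varphi_s=0$, multiplying \eqref{eq:EL} by $\varphi_v$ and summing gives
\[
\beta I(k)=\sum_{\text{edges }uv}\psi'(x_u^*-x_v^*)(\varphi_u-\varphi_v).
\]
Orient an edge so that $\omega_u\ge\omega_v$, and let $t=x_u^*-x_v^*$. Then $0\le\varphi_u-\varphi_v\le\omega_u-\omega_v\le1-t$. If $t\le0$, the term of this edge is nonpositive. If $0<t\le1$, it is at most $\kappa t(1-t)\le\kappa/4$. It vanishes unless $\omega_u>k$. Therefore
\[
I(k)\le r\vol\{\omega>k\}.
\]
The function $I$ is continuous and piecewise linear, with right derivative $-\vol\{\omega>k\}$. It follows that $I(k)\le I(0)e^{-k/r}\le2mr\,e^{-k/r}$. If $\max_v\omega_v=k+r$ with $k\ge0$, then $I(k)\ge r$, and so $k\le r\ln2m$. \qed

\textbf{Correctness of the output:} With the parameters \eqref{eq:params}, we have $2\beta m=\delta/4$ and $r=\delta\Lambda/4$. Suppose that
\begin{equation}\label{eq:goal}
\max_v|x_v-x_v^*|\le\delta/4 .
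\end{equation}
For a node with $\dist(s,v)>R$, Lemma \ref{lem:torsion} then gives
\[
\dist(s,v)\le x_v+\delta R/2\le(1+\delta/4)\dist(s,v)+3\delta R/4\le(1+\delta)\dist(s,v).
\]
The other nodes output their exact distances. It remains to reach \eqref{eq:goal}.

\textbf{Convergence:} The smallest nonzero eigenvalue of $\cL$ is at least $1/(\text{diameter}\cdot\vol V)\ge1/(2m^2)$ \citep[Lemma 1.9]{chung}. The vector $D^{-1/2}\varrho$ is orthogonal to the kernel vector $D^{1/2}\one$. So for $\tL=\cL$ we have $Lg=\varrho$, and $g$ is the gradient of $J$ at $y$ in $\mathcal X$. The block \eqref{eq:it1}--\eqref{eq:it4} is thus Nesterov's method. We recall its potential argument \citep{nesterov,bansal} in order to control errors. Let
\[
\Phi=J(x)-J(x^*)+\tfrac\kappa2\|z-x^*\|_L^2 .
\]
For this calculation only, translate so that $x^*=0$ and $J(x^*)=0$. Put $w=(1-\tau)z+\tau y$, so that $\tau w=(1-\tau)(y-x)+\tau y$. Smoothness gives $J(x^+)\le J(y)-\frac12\|g\|_L^2$. Expanding $z^+=w-g/\tau$ and using strong convexity,
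\begin{align*}
\Phi^+&\le J(y)-\langle g,\tau w\rangle_L+\tfrac\kappa2\|w\|_L^2\\
&=(1-\tau)\big[J(y)+\langle g,x-y\rangle_L\big]+\tau\big[J(y)-\langle g,y\rangle_L\big]+\tfrac\kappa2\|w\|_L^2\\
&\le(1-\tau)J(x)-\tfrac{\tau\kappa}2\|y\|_L^2+\tfrac\kappa2\big[(1-\tau)\|z\|_L^2+\tau\|y\|_L^2\big]=(1-\tau)\Phi .
\end{align*}

\textbf{Errors:} Smoothness also gives $\|\nabla J\|_L^2\le2(J-J(x^*))$, so $\sqrt{J-J(x^*)}$ is $2^{-1/2}$-Lipschitz. Errors of norm at most $\eta$ in $x^+$ and $z^+$ therefore change $\sqrt\Phi$ by at most $\eta$. Initially $\Phi\le\|x^*\|_L^2\le m(1+\delta/4)^2\le4m^2$. After $k$ blocks with such errors,
\begin{equation}\label{eq:conv}
\sqrt{\Phi}\le2m(1-\tau/2)^k+2\eta/\tau .
\end{equation}
By Cauchy--Schwarz along a path from $s$, we have $|x_v-x_v^*|\le\sqrt m\,\|x-x^*\|_L\le\sqrt{2m\Phi}/\tau$. Since $\tau\ge1/(3m)$ and $\delta\ge1/m$, \eqref{eq:goal} holds for some $k=O(\Lambda\log m)$ and $\eta=m^{-O(1)}$.

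While \eqref{eq:conv} holds, all entries of $x,y,z,\varrho$ are bounded by a fixed power of $m$. By induction on $k$, it is therefore enough to implement one block, on inputs of this size, with any prescribed inverse-polynomial error.

(1) The filter $f_0$ is $4m^4$-Lipschitz, so \eqref{eq:lip} gives the required accuracy at precision $m^{-C}$. The numbers $\vol(V)$ and $\hat g_s$ are global sums. Breadth-first search needs one flag and one counter per node. Each block takes $O(1)$ layers and $O(1)$ channels.

(2) We implement each operation with $O(1)$ layers of the form \eqref{eq:saa}.

\emph{Global sums.} A head with $\phi_1=0$ computes means exactly. The mean of the source mark is $1/n$, so sums are available too.

\emph{Filters.} Let $f$ be a filter whose Lipschitz constant and supremum $M=\sup|f|$ are $m^{O(1)}$. Take $\phi_2=f$, and $\phi_1(t)=\ln(S+t)$ on $[-M,M]$, where $S\ge\max\{2M,2\}$. Then $\alpha[u,v]=(S+f(\tL)[u,v])/Z_u$ with $|Z_u-nS|\le nM$. If a signal $a$ has sum zero, $nS(\alpha a)_u$ equals $(f(\tL)a)_u$ up to relative error $2M/S$. For a general signal, subtract the multiple $\theta D^{1/2}\one$ that makes its sum zero, and add $\theta f(0)D^{1/2}\one$ afterwards. With $S$ and $1/\varepsilon$ large powers of $m$, \eqref{eq:lip} shows that this approximates $f(\cL)a$ to the prescribed accuracy.

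\emph{Sums over neighbors.} The filter $1-\lambda$, clipped to $[-1,1]$, gives multiplication by $A=D^{1/2}(I-\cL)D^{1/2}$. Let $\sigma_j$ be the piecewise linear hat functions of a grid $(t_j)$ that covers the possible values of $y$. Since $\psi'$ is $1$-Lipschitz, the sum $\sum_j\psi'(y_v-t_j)\sigma_j(y_u)$ differs from $\psi'(y_v-y_u)$ by at most the mesh. Applying $A$ to the $m^{O(1)}$ channels $\sigma_j(y)$ thus gives $\varrho$ to the prescribed accuracy.

\emph{Search.} Apply $A$ to the flags with error at most $1/4$, and then a ramp that is $0$ below $1/4$ and $1$ above $3/4$. This performs one step of the search exactly.

The source mark is used to keep $x_s=z_s=0$. All node-wise maps above are $m^{O(1)}$-Lipschitz on the polynomially bounded ranges where they are used, and clipping their inputs makes them globally so. \qed

\subsection{The ladder}\label{app:ladder}

\textbf{Rungs:} Let $p\ge2$ and $\ell\ge1$. To build a \emph{rung of type $(p,\ell)$}, take two complete $100$-ary trees of height $p$ and join corresponding leaves by disjoint paths of length $2\ell$. Number the levels $0,\dots,2(p+\ell)$ by distance from the first root. Add a perfect matching inside each tree level other than the roots and the leaves. Add a $100$-regular graph inside each of the levels $p,\dots,p+2\ell$. Choose these edges symmetrically under the reflection that exchanges the trees. The roots now have degree $100$, and all other nodes have degree $102$.

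Given $\ell$, let $p\ge2$ be minimal with $100^p\ge100\ell$, so that $100^p\le10^4\ell$. We use the three types
\[
(p,\ell),\qquad(p+1,\ell),\qquad(p,2\ell).
\]
Each has $O(\ell^2)$ edges.

\textbf{Ladders:} A \emph{ladder} has $N\ge3$ rungs of these types, indexed by $j\in\mathbb Z/N$, with roots $v_j$ and $\bar v_j$. Its two \emph{rails} consist of the edges $v_jv_{j+1}$ and $\bar v_j\bar v_{j+1}$. A ladder is $102$-regular and has $O(N\ell^2)$ edges. Reflecting all rungs is an automorphism $u\mapsto\bar u$, which we call the \emph{mirror}. If $s=v_i$ and $t=v_j$ are at distance $d$ along the rail, then
\begin{equation}\label{eq:gap}
\dist(s,t)=d,\qquad\dist(s,\bar t)\ge d+2\ell,
\end{equation}
because a path must use at least $d$ rail edges, and must cross a whole rung to change rails.

For Propositions \ref{prop:lower} and \ref{prop:exact} we take $\ell=\lceil\delta N\rceil$. The number of edges is then $O(N+\delta^2N^3)$. Since $\Lambda\le m$ and $\delta^2\Lambda^3=m$, there is a constant $c_1$ with the following property.
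\begin{quote}
$(*)$ If $N\le c_1\Lambda$, the ladder has at most $m$ edges. By \eqref{eq:gap}, valid $(1+\delta)$-approximations of $\dist(s,t)$ and $\dist(s,\bar t)$ differ by at least $1$.
\end{quote}

\textbf{Odd signals:} Call $\xi\in\mathbb R^V$ \emph{odd} if $\xi(\bar u)=-\xi(u)$ for all $u$. Suppose that an odd $\xi$ satisfies $A\xi=\lambda\xi$ at all nodes of rung $j$, which has type $(p,\ell)$. Let $q_i$ be the mean of $\xi$ on level $i$ of this rung. The mirror fixes the middle level, so $q_{p+\ell}=0$. Averaging the eigenvalue equation over levels gives
\begin{align*}
q_{i-1}&=(\lambda-100)q_i-q_{i+1}&&(p\le i<p+\ell),\\
q_{i-1}&=(\lambda-1)q_i-100q_{i+1}&&(1\le i<p),\\
\xi(v_{j-1})+\xi(v_{j+1})&=\lambda q_0-100q_1 .
\end{align*}
Put $y=(\lambda-100)/2$, and let $\cT_k$ and $\cU_k$ be the Chebyshev polynomials of the first and second kind, evaluated at $y$. By the first line, $(q_{p-1},q_p)$ is a multiple of $(\cU_\ell,\cU_{\ell-1})$. On $\mathbb R\cup\{\infty\}$ define
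\[
F(w)=\lambda-1-100/w,\qquad W_{p,\ell}(\lambda)=F^{p}(\cU_\ell/\cU_{\ell-1}),
\]
where $F^p$ is the $p$-fold iterate. The other two lines give
\begin{equation}\label{eq:rail}
\big(1+W_{p,\ell}(\lambda)\big)\,\xi(v_j)=\xi(v_{j-1})+\xi(v_{j+1}).
\end{equation}
When $W_{p,\ell}(\lambda)=\infty$, this is to be read as $\xi(v_j)=0$. The same calculation applies to the other two types.

\begin{lemma}[Every frequency is blocked]\label{lem:block}
For every $\lambda\in[-102,102]$, one of the three types satisfies $|W(\lambda')|\ge7/2$ for all $\lambda'\in[-102,102]$ with $|\lambda'-\lambda|\le c_0\ell^{-5}$.
\end{lemma}

\emph{Proof:} We first find a type with $|W(\lambda)|\ge4$. Write $a=\lambda-1$ and $w_0=\cU_\ell/\cU_{\ell-1}$.

\textbf{Case 1:} $|a|\le21$. If $|W_{p,\ell}|<4$, then $|W_{p+1,\ell}|=|F(W_{p,\ell})|\ge25-21=4$.

\textbf{Case 2:} $|a|\ge21$ and $\lambda\le98$. The map $F$ sends the set $\{|w|\ge10\}$ into itself. Since $y\le-1$, the Chebyshev recurrence gives $w_0\le2y+1=\lambda-99<0$ by induction. If $a\le-21$, then $|w_0|\ge10$. If $a\ge21$, then $F(w_0)\ge21$. In both cases $|W_{p,\ell}|\ge10$.

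\textbf{Case 3:} $98<\lambda\le102$. Let $E=1-y\in[0,2)$, so that $a=101-2E$. The fixed points $w_-<w_+$ of $F$ are the roots of $w^2-aw+100$. At $w=1+x$ this polynomial equals $2E-x(99-2E-x)$, which is nonnegative at $x=0$ and nonpositive at $x=E/40$. Hence
\[
1\le w_-\le1+E/40\le1.05,\qquad95\le w_+=100/w_-\le100 .
\]
The coordinate $Z(w)=(w-w_-)/(w-w_+)$ satisfies $Z(F(w))=\mu Z(w)$, where $\mu=100/w_-^2\ge90$.

Suppose that $|W_{p,\ell}|<4$ and $|W_{p,2\ell}|<4$. For $|w|<4$ we have $|Z(w)|\le0.06$. So $|Z|\le0.06\mu^{-p}$ at both $w_0$ and $w_1:=\cU_{2\ell}/\cU_{2\ell-1}$. Since $|w-w_-|=(w_+-w_-)|Z|/|1-Z|$, both points lie within $\gamma:=7\mu^{-p}$ of $w_-$. In particular they are finite. The identities $\cU_k=y\cU_{k-1}+\cT_k$, $\cU_{2\ell-1}=2\cT_\ell\cU_{\ell-1}$ and $\cT_{2\ell}=2\cT_\ell^2-1$ give
\[
w_0-y=\frac{\cT_\ell}{\cU_{\ell-1}},\qquad w_0-w_1=\frac1{\cU_{2\ell-1}}=\frac1{2\cT_\ell\cU_{\ell-1}} .
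\]
From $|\cU_{2\ell-1}|\le2\ell$ we obtain $\gamma\ge1/(4\ell)$. From $|\cT_\ell|\le1$ we obtain
\[
2\gamma\ge|w_0-w_1|\ge|w_0-y|/2\ge(E-\gamma)/2,
\]
so $E\le5\gamma\le35\cdot90^{-p}$. Then $w_-^{2p}\le e^{pE/20}\le2$, and hence $\gamma\le14\cdot100^{-p}\le0.14/\ell$. This contradicts $\gamma\ge1/(4\ell)$.

\textbf{Nearby frequencies:} For a real rational function $w$ of $\lambda$, let $\vartheta(w)=|w'|/(1+w^2)$, extended continuously across poles. This is the speed of $\arctan w$ in $\mathbb R/\pi\mathbb Z$. Differentiating the Chebyshev recurrence gives
\[
\vartheta(\cU_k/\cU_{k-1})=\frac{\sum_{i<k}\cU_i^2}{\cU_k^2+\cU_{k-1}^2}\le2k^3 .
\]
For $|y|\ge1$, the inequality holds because $|\cU_i|$ increases with $i$. For $|y|\le1$, it follows from $|\cU_i|\le i+1$ and $\cU_k^2-2y\cU_k\cU_{k-1}+\cU_{k-1}^2=1$. Next,
\[
\vartheta(F(w))\le1+\frac{100|w'|}{(aw-100)^2+w^2}\le1+207\,\vartheta(w).
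\]
Here we used that the matrix $\left(\begin{smallmatrix}a&-100\\1&0\end{smallmatrix}\right)$ has determinant $100$ and squared Frobenius norm at most $20610$. All three types therefore satisfy $\vartheta(W)\le16\ell^3\cdot208^{p+1}=O(\ell^5)$ on $[-102,102]$. For small $c_0$, the angle $\arctan W$ moves by less than $\arctan4-\arctan(7/2)$ between $\lambda$ and $\lambda'$. \qed

For an integer $B\ge1$, a \emph{$B$-window} is an arc of consecutive rungs that contains, for each of the three types, a run of $2B$ consecutive rungs of that type.

\begin{lemma}[All filters become local on odd signals]\label{lem:cut}
Let a ladder with $n$ nodes be partitioned into at least four $B$-windows. There is a symmetric matrix $\tL$ that commutes with the mirror, satisfies $\|\tL-\cL\|\le C_0n^6e^{-B/14}$, and has the following property. If the windows of $u$ and $v$ are neither equal nor adjacent, then
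\[
f(\tL)[u,v]=f(\tL)[u,\bar v]\qquad\text{for every function }f .
\]
\end{lemma}

\emph{Proof:} Let $\eta=(4/5)^{B/3}\le e^{-B/14}$. If $n\eta>c_0\ell^{-5}$, then $\tL=I$ works, because $\|I-\cL\|\le1\le n^6\eta/c_0$. So assume $n\eta\le c_0\ell^{-5}$.

Let $o_j=(\one_{v_j}-\one_{\bar v_j})/\sqrt2$. Let $\mathcal H_i$ be the space of odd signals supported on window $i$, and let $H_i$ be the compression of $A$ to $\mathcal H_i$. Write $o_i^-$ and $o_i^+$ for the vectors $o_j$ of the first and last rung of this window. On odd signals,
\begin{equation}\label{eq:odd}
A=\bigoplus_iH_i+\sum_i\Big(o_i^+(o_{i+1}^-)^T+o_{i+1}^-(o_i^+)^T\Big).
\end{equation}

\emph{Step 1: the ends of a window are almost uncoupled.} Fix a window and drop the index $i$. Split the spectrum of $H$ into clusters at all gaps larger than $\eta$. Each cluster has diameter at most $n\eta$. Fix a cluster, with spectral projection $P$. By Lemma \ref{lem:block}, one type has $|W|\ge7/2$ on the whole cluster. Choose a run of $2B$ rungs of this type in the window, and let $j,j+1$ be its two middle rungs.

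Let $\xi$ be a unit eigenvector of $H$ with eigenvalue $\lambda$ in the cluster, extended by zero outside the window. By \eqref{eq:rail}, at each rung $k$ of the run,
\[
|\langle o_k,\xi\rangle|\le\tfrac45\max\big\{|\langle o_{k-1},\xi\rangle|,|\langle o_{k+1},\xi\rangle|\big\}.
\]
Iterating $B$ times bounds both $|\langle o_j,\xi\rangle|$ and $|\langle o_{j+1},\xi\rangle|$ by $\eta^3$.

Let $\chi$ be the coordinate projection onto the rungs of the window up to and including $j$. Then $H\chi-\chi H=o_{j+1}o_j^T-o_jo_{j+1}^T$, so $\|(H-\lambda)\chi\xi\|\le2\eta^3$. Eigenvalues outside the cluster are more than $\eta$ away from $\lambda$, and hence $\|(I-P)\chi\xi\|\le2\eta^2$. Summing squares over an orthonormal eigenbasis of the cluster gives
\[
\|P\chi-\chi P\|=\|(I-P)\chi P\|\le2\sqrt n\,\eta^2 .
\]
Since $\chi o^-=o^-$ and $\chi o^+=0$,
\begin{equation}\label{eq:ends}
|\langle o^+,Po^-\rangle|=|\langle o^+,(P\chi-\chi P)o^-\rangle|\le2\sqrt n\,\eta^2 .
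\end{equation}

\emph{Step 2: splitting a window.} The vectors $Po^-$ of different clusters are orthogonal and sum to $o^-$. Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the span of those with norm at least $\eta$. There are at most $n$ clusters, so the definition of $\Pi$ and \eqref{eq:ends} give
\begin{equation}\label{eq:Pi}
\|o^--\Pi o^-\|\le\sqrt n\,\eta,\qquad\|\Pi o^+\|\le2n\eta .
\end{equation}
Form $\widehat H$ from $H$ by replacing all eigenvalues of each cluster by one of them. Then $\|\widehat H-H\|\le n\eta$. Each nonzero $Po^-$ is an eigenvector of $\widehat H$, so $\widehat H$ commutes with $\Pi$.

\emph{Step 3: joining the pieces.} Define $\widetilde A$ to equal $A$ on the even signals, which form the orthogonal complement of the odd ones. On odd signals, define it by \eqref{eq:odd}, with $H_i$, $o_i^-$, $o_i^+$ replaced by $\widehat H_i$, $\Pi_io_i^-$, $(I-\Pi_i)o_i^+$. It is symmetric and commutes with the mirror. There are at most $n$ windows, so \eqref{eq:Pi} gives $\|\widetilde A-A\|\le n\eta+n\cdot6n\eta\le7n^2\eta$.

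The odd signals are the orthogonal sum of the spaces $(I-\Pi_i)\mathcal H_i\oplus\Pi_{i+1}\mathcal H_{i+1}$, and $\widetilde A$ preserves each of these. Put $\tL=I-\widetilde A/102$. Every $f(\tL)$ then maps $\mathcal H_i$ into $\mathcal H_{i-1}\oplus\mathcal H_i\oplus\mathcal H_{i+1}$. In particular $f(\tL)(\one_v-\one_{\bar v})$ vanishes at $u$. \qed

\subsection{Proposition \ref{prop:lower}}\label{app:lower}

We may assume $C_0\ge1$. Let $B=\lceil14\ln(C_0m^6/\varepsilon)\rceil$. Take a ladder of $4T$ windows, each made of three runs of $2B$ rungs, one run of each type. For small $c$ we have $N=24BT\le c_1\Lambda$, so $(*)$ applies and $n\le m$. Give the network the matrix $\tL$ of Lemma \ref{lem:cut}, which is within $\varepsilon$ of $\cL$. Taking $f$ to be the indicator of each eigenvalue, we find
\begin{equation}\label{eq:sym}
e_{uv}=e_{\bar u\bar v}\ \text{ for all }u,v,\qquad e_{uv}=e_{u\bar v}=e_{\bar uv}\ \text{ if their windows are at distance at least }2 .
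\end{equation}

Choose $s$ and $t$ on the same rail, in opposite windows. Let $\rho(v)\in\{0,\dots,2T\}$ be the cyclic distance from the window of $s$ to the window of $v$. Note that $\rho(\bar v)=\rho(v)$. Write $h^l$ for the states when the marked source and target are $(s,t)$, and $\hat h^l$ for the states when they are $(s,\bar t)$. We claim that for $0\le l\le T$,
\[
\text{(i)}\ \ h_v^l=\hat h_v^l\ \text{ if }\rho(v)<2T-l,\qquad\qquad\text{(ii)}\ \ h_v^l=\hat h^l_{\bar v}\ \text{ if }\rho(v)>l .
\]
Both statements hold for $l=0$. Assume them for some $l<T$. Then every node satisfies at least one of the two conditions on $\rho$.

\textbf{Case 1:} $\rho(u)<2T-l-1$. Define the bijection $\pi$ by $\pi(v)=v$ if $\rho(v)<2T-l$, and $\pi(v)=\bar v$ otherwise. By (i) and (ii), $h_v^l=\hat h^l_{\pi(v)}$ for all $v$. In the second alternative $\rho(v)\ge\rho(u)+2$, so \eqref{eq:sym} gives $e_{uv}=e_{u\pi(v)}$ for all $v$. Thus $\Gamma_l$ has the same arguments at $u$ in the two runs. This proves (i) for $l+1$.

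\textbf{Case 2:} $\rho(u)>l+1$. Define $\pi(v)=\bar v$ if $\rho(v)>l$, and $\pi(v)=v$ otherwise. Again $h_v^l=\hat h^l_{\pi(v)}$ for all $v$. In the second alternative $\rho(v)\le\rho(u)-2$, so $e_{uv}=e_{\bar u\pi(v)}$ for all $v$. The arguments at $u$ in the first run equal those at $\bar u$ in the second. This proves (ii) for $l+1$.

As $\rho(t)=2T>T$, we conclude that $h_t^T=\hat h^T_{\bar t}$. The network returns the same estimate for $\dist(s,t)$ and $\dist(s,\bar t)$, and by $(*)$ one of the two is invalid. A network without a target mark is the special case that ignores this mark. \qed

\subsection{Proposition \ref{prop:exact}}\label{app:exact}

(1) Let $k\ge4$ be a power of two, to be chosen below. Build a ladder from $k$ consecutive \emph{segments}. Segment $i\in\{1,\dots,k\}$ has three runs of $2B_i$ rungs, one run of each type, where $B_i$ is the largest power of two that divides $i$. Then $N=6\sum_iB_i=3k(2+\log_2k)$. Let $\rho(u,v)$ be the cyclic distance between the segments of $u$ and $v$.

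We claim that every attention matrix of a $K$-Lipschitz SAA network satisfies
\begin{equation}\label{eq:decay}
|\alpha[u,v]-\alpha[u,\bar v]|\le C_2K^2n^7e^{-\rho(u,v)/56},
\end{equation}
for a constant $C_2\ge2$. This is clear for $\rho(u,v)\le1$. Otherwise let $B$ be the largest power of two with $2B\le\rho(u,v)$, so that $B>\rho(u,v)/4$. Group the segments into $k/B\ge4$ arcs of $B$ segments each. Every arc contains an index divisible by $B$, so it is a $B$-window. The windows of $u$ and $v$ are neither equal nor adjacent. Comparing $\cL$ with the matrix of Lemma \ref{lem:cut} through \eqref{eq:lip} gives
\[
|\phi_2(\cL)[u,v]-\phi_2(\cL)[u,\bar v]|\le2K\sqrt n\,C_0n^6e^{-B/14}.
\]
The map $\phi_1$ contributes another factor $K$. Two entries of a softmax row differ by at most the difference of their logits. This proves \eqref{eq:decay}.

Let $\Delta_l(u)=\|h_u^l-h^l_{\bar u}\|_\infty$. Since $\alpha[\bar u,v]=\alpha[u,\bar v]$, the outputs of a head at $u$ and $\bar u$ differ by
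\[
\tfrac12\sum_v\big(\alpha[u,v]-\alpha[u,\bar v]\big)\big(h_v^l-h^l_{\bar v}\big).
\]
Initially, $\Delta_0$ is $1$ at $s$ and $\bar s$ and $0$ elsewhere. Induction with \eqref{eq:decay}, the Lipschitz bound on $\Gamma_l$ and the triangle inequality for $\rho$ gives
\[
\Delta_T(u)\le(C_2K^3n^8)^T\,e^{-\rho(s,u)/56}.
\]
Choose $k$ to be the least power of two larger than $112\,T\ln(C_2K^3m^8)$. Then $k=O(T\log(Km))$. For small $c$, the hypothesis on $T$ gives $k\le m$ and $N\le c_1\Lambda$, so $(*)$ applies and $n\le m$. Take $s$ and $t$ on the same rail with $\rho(s,t)=k/2$. Then $\Delta_T(t)<1$, and by $(*)$ the output at $t$ or at $\bar t$ is invalid.

(2) Put $\varepsilon'=K^{-T-1}/(3m)$. Then $T\log(m/\varepsilon')=O(T^2\log(Km))$, so for small $c$ the construction of Appendix \ref{app:lower} applies with $\varepsilon'$. When the network is run on $\tL$, its outputs at $t$ and $\bar t$ coincide. Replacing $\tL$ by $\cL$ changes each filter entry by at most $K\sqrt n\,\varepsilon'$, by \eqref{eq:lip}. It therefore changes each output by at most $K^{T+1}\sqrt n\,\varepsilon'\le1/3$. The exact outputs at $t$ and $\bar t$ differ by at most $2/3$, and by $(*)$ one of them is invalid. \qed

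\subsection{Proposition \ref{prop:pairs}}\label{app:pairs}

Take $B$ as in Appendix \ref{app:lower}, and a ladder with four windows of $6B$ rungs, so that $N=24B$. Let $\ell=\lfloor c_2\sqrt{m/B}\rfloor$, with $c_2$ small enough that the ladder has at most $m$ edges. If $\ell=0$, the claimed bound is below $1$ for small $c$, and there is nothing to prove.

Otherwise, give the network the matrix $\tL$ of Lemma \ref{lem:cut}. No node is marked and $e_{uv}=e_{\bar u\bar v}$, so $h_v^l=h_{\bar v}^l$ at every depth. Choose $s$ and $t$ on the same rail in opposite windows. By \eqref{eq:sym}, $e_{st}=e_{s\bar t}$, so the pairs $(s,t)$ and $(s,\bar t)$ receive the same score. By \eqref{eq:gap}, the distortion is at least $4\ell/N=\Omega(\sqrt m/B^{3/2})$.

For the upper bound, let $u\ne v$ and $d=\dist(u,v)$. The effective resistance between these nodes is
\[
R_{uv}=\max_{x^TLx>0}\frac{(x_u-x_v)^2}{x^TLx}=(\one_u-\one_v)^TD^{-1/2}f_0(\cL)D^{-1/2}(\one_u-\one_v).
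\]
The choice $x=\dist(u,\cdot)$ gives $R_{uv}\ge d^2/m$. Cauchy--Schwarz along a shortest path gives $R_{uv}\le d$. After one layer, each node stores its degree and its diagonal entry of $f_0(\tL)$. By \eqref{eq:lip}, at precision $m^{-C}$ a pair score can then compute $\widetilde R_{uv}$ with $|\widetilde R_{uv}-R_{uv}|\le1/m$. The score $(m\widetilde R_{uv}+1)^{1/2}$ lies between $d$ and $\sqrt{md+2}\le2\sqrt m\,d$. \qed

\end{document}
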